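# Tracking Linear Classifiers with Few Changes of Step-Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—The step-size that lets gradient descent track a drifting classifier depends on the total shift $\mathcal S_T$ of the comparator. This quantity is never observed, so the doubling trick does not apply, and the known optimal methods average many runs. We show that it suffices to deploy one run whose step-size almost never changes. We assume convex Lipschitz losses on a bounded domain, a known horizon $T$, and a stream fixed in advance. A randomized rule that consults $O(\log T)$ background copies changes the step-size $O(\log^2T)$ times, never resets the weights, and attains the minimax rate $O(\sqrt{T(1+\mathcal S_T)})$ in expectation against all comparators. Every deterministic rule needs $\Omega(T)$ changes to do so. If the step-size may only increase, the best rate is larger by a factor $\Theta(\sqrt{\log T})$ in the worst case. With a fixed number $K$ of changes, the factor is $\Theta(T^{1/(4K+6)})$. The lower bounds hold for the unregularized hinge loss in one dimension, and the upper bounds also cover the sparse classifier SALC. The same method selects among nested comparator classes, for arbitrary bounded losses, with $O(\log T)$ restarts and a logarithmic factor in expected regret.**

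***Index Terms*—concept drift, online gradient descent, shifting regret, doubling trick, sparse online learning.**

## I. Introduction

Online linear classifiers for tasks such as spam filtering are often trained by gradient descent (GD) on streams whose target changes over time. Zhai, Koriche, Wang and Gao [1] showed that tracking performance then depends on the step-size. They built their sparse classifier SALC on a constant step-size $\eta$, and bounded its shifting regret by $O((1+\mathcal S_T)/\eta+\eta T)$. The best $\eta$ depends on the total shift $\mathcal S_T$ of the comparator. In their experiments, performing well at every amount of drift took occasional interventions by a drift detector.

This raises a basic question: *how often must one intervene in a constant step-size learner for it to track optimally?* Two obstacles suggest that interventions must be frequent.

1) *The shift is unobservable.* The doubling trick revises a guess when the data refute it. But $\mathcal S_T$ belongs to the comparator, and every comparator is admissible on every stream. No guess is ever refuted.
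2) *A change is a commitment.* If the drift stops just after the step-size is raised, the learner pays for the larger step-size and gains nothing.

Existing methods avoid both obstacles by aggregation. Ader [3] and RESET [4] attain the minimax rate $O(\sqrt{T(1+\mathcal S_T)})$ by mixing $O(\log T)$ runs of GD with weights that change in every round. The mixture is not itself a GD run, and a mixture of sparse models uses the union of their features. One can instead follow one run at a time with a lazy experts algorithm [6], which switches about $\sqrt T$ times. Generic aggregation cannot do much better, since $K\le\sqrt T$ switches among arbitrary experts force regret $\Omega(T/K)$ [7].

We show that polylogarithmically many interventions suffice. Call $\kappa$ the *price* of a step-size rule if its expected regret is at most $\kappa\sqrt{T(1+\mathcal S_T)}$ for all comparators and all streams fixed in advance. For a known horizon and convex Lipschitz losses on a bounded domain, the contributions are as follows.

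1) We give a randomized rule with constant price that changes the step-size $O(\log^2T)$ times and never touches the weights. It consults $O(\log T)$ background copies of the learner. A deterministic rule needs $\Omega(T)$ changes for constant price, even if it may overwrite the weights at each change.
2) We determine the price of stricter rules. It is $\Theta(\sqrt{\log T})$ for non-decreasing step-sizes, and $\Theta(T^{1/(4K+6)})$ for a fixed number $K$ of changes. For a polylogarithmic price, $\Theta(\log T/\log\log T)$ changes are necessary and sufficient.
3) We derive the upper bounds from a general randomized doubling trick, which needs no convexity and applies to nested comparator classes with known regret bounds.

The main idea is to raise the step-size at a random time, chosen so that the drift is likely to continue long enough to repay the whole cost of the change.

Section II defines the problem, and Section III analyzes GD with a constant step-size. Section IV presents the algorithm and its regret bounds. Section V gives the lower bounds. Section VI discusses related work, and Section VII concludes.

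## II. Notation and problem definition

Let $\|\cdot\|$ be the Euclidean norm. The letter $C$ denotes absolute constants.

In round $t=1,\dots,T$, with $T\ge2$, the learner uses a predictor $\boldsymbol w_t$, suffers $f_t(\boldsymbol w_t)$, and observes $f_t$. In linear classification, observing $f_t$ means observing the example $(\boldsymbol x_t,y_t)$. The stream is arbitrary but *oblivious*: it and the comparators $\boldsymbol u_1,\dots,\boldsymbol u_T$ do not depend on the learner's random choices. We write

$$\text{Regret}^T=\sum_{t=1}^T\big(f_t(\boldsymbol w_t)-f_t(\boldsymbol u_t)\big),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\|\boldsymbol u_t-\boldsymbol u_{t+1}\|,$$

and set $\boldsymbol u_{T+1}=\boldsymbol u_T$. The case $\mathcal S_T=0$ is the *static* regret.

A *step-size rule* chooses $\eta_t>0$ from $f_1,\dots,f_{t-1}$ and its own randomness, using any computation. It makes a *change* at round $t\ge2$ if $\eta_t\ne\eta_{t-1}$.

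## III. GD-based linear classifiers

Let $\mathcal W$ be a closed convex set of vectors of norm at most $D$ that contains the comparators. Let each $f_t$ be convex, with subgradients of norm at most $G$ on $\mathcal W$. We consider deterministic updates of the form

$$\boldsymbol v_{t+1}=\Pi_{\mathcal W}\big(\boldsymbol w_t-\eta_t\nabla f_t(\boldsymbol w_t)\big),\qquad \boldsymbol w_{t+1}\in\mathcal W,\quad\|\boldsymbol w_{t+1}-\boldsymbol v_{t+1}\|\le\rho\eta_t^2. \tag{1}$$

Projected GD is the case $\rho=0$. Put $\bar G=\sqrt{G^2+4D\rho}$.

SALC [1] is also an instance. It uses the loss $\frac\lambda2\|\boldsymbol w\|^2+\max\{0,1-y_t\boldsymbol w^\top\boldsymbol x_t\}$ with $\|\boldsymbol x_t\|\le R$, and zeroes small entries of $\boldsymbol v_{t+1}$ within the tolerance $\rho\eta_t^2$. Take $\mathcal W$ to be the ball of radius $D=R/\lambda$, and $G=2R$. All our step-sizes are at most $D/\bar G<1/\lambda$, so the projection is inactive. Comparators outside this ball can be projected onto it without increasing their losses or their shift.

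**Lemma 1.** *Run (1) with constant step-size $\eta$ on an interval $I$ of rounds, from any point of $\mathcal W$. Then*

$$\sum_{t\in I}\big(f_t(\boldsymbol w_t)-f_t(\boldsymbol u_t)\big)\le\frac{2D^2}\eta+\frac{\eta\bar G^2|I|}2+\frac{2D}\eta\sum_{t\in I}\|\boldsymbol u_t-\boldsymbol u_{t+1}\|.$$

*Proof.* This is the standard argument of [1], [2]. See Appendix A. □

## IV. A randomized doubling trick (RD)

### A. The algorithm

We describe RD for abstract learners $A_0,\dots,A_L$, indexed by *levels*. For GD, higher levels will have larger step-sizes. Each learner is deterministic. A copy of it can be *launched* at any round from the predictor of another copy, and it may ignore that predictor.

Level $j$ has a cost $r_j=2^jr_0$ and a target $g_j=32r_j$. For each level, the rounds are divided into *blocks*. The levels are divided into *groups* of consecutive levels, with level $0$ alone in its group. Let $\bar\jmath$ be the highest level in the group of $j$, and let $c_j=4^{j-\bar\jmath}$. We use two configurations.

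- *Monotone.* Every level has the single block $\{1,\dots,T\}$. The groups are arbitrary.
- *Renewing.* Every group is a single level. Let $B_j$ be the least power of two with $B_j\ge j+1$, and assume $B_L\le T$. The blocks of level $j$ end at the rounds $\lfloor iT/B_j\rfloor$.

In both, the end of a block of one level is the end of a block of every higher level.

**Assumption 1.** In each round, the losses of any two copies differ by at most $r_0$. Moreover, the comparator sequence has penalties $\varphi_{j,t}\in[0,\infty]$, non-increasing in $j$, with the following property. Any copy of $A_j$ has regret at most $r_j+\sum_{t\in I}\varphi_{j,t}$ on every interval $I$ that starts at its launch and lies in one block of level $j$.

We write $\Phi_j=\sum_{t=1}^T\varphi_{j,t}$. The algorithm does not know the penalties.

RD maintains predictors $P_0,\dots,P_L$ and outputs $P_L$. The predictor $P_0$ follows a copy of $A_0$. Each level $j\ge1$ is either *closed*, in which case $P_j=P_{j-1}$, or *open*, in which case $P_j$ follows its own copy of $A_j$. The *level of $P_j$* is the highest open level not exceeding $j$, or $0$ if there is none. Level $j$ is *frozen* when the level of $P_{j-1}$ lies in the group of $j$.

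Each level $j\ge1$ also keeps a *credit* $q_j\le c_j$ and a copy of $A_j$ called its *challenger*. The challenger *wins* in the first round in which its total loss since launch is at least $g_j$ below that of $P_{j-1}$ over the same rounds.

**Algorithm 1: RD**

Set $q_j=4^{-j}c_j$ for $j=1,\dots,L$. For $t=1,\dots,T$:

1. If $t=1$, or if a block of the output's level ended with round $t-1$, start an *era*: launch the copy of $P_0$ from the output's current predictor (from the initial predictor if $t=1$).
2. For $j=1,\dots,L$ in this order:
   - (a) If an era or a block of level $j$ starts at $t$, start an *episode* of level $j$. Close the level, draw a fresh $\xi_j$ uniformly from $(0,1]$, and launch a new challenger from $P_{j-1}$. If $t>1$, set $q_j\leftarrow q_j/16$.
   - (b) Otherwise, if the challenger won in round $t-1$, launch a new one from $P_{j-1}$. Unless $j$ is frozen, also set $q_j\leftarrow\min\{c_j,\frac98q_j\}$. If the level is open and this is the first win since it opened, relaunch its own copy from that copy's predictor.
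   - (c) If $j-1$ is in the group of $j$ and $j$ is not frozen, set $q_j\leftarrow\max\{q_j,q_{j-1}/16\}$.
   - (d) If the level is closed and $\xi_j\le q_j$, open it and launch its own copy from $P_{j-1}$.
3. Predict with $P_L$, observe $f_t$, and update all copies.

If a block of an open level ends, then so does a block of the output's level, and the era ends. Hence an open level stays open until the end of its era, and its own copy runs inside one block. Within an era, the output's level never decreases. It takes at most one value per group, because a level that is frozen while closed gains no further credit.

### B. Regret analysis

Fix a level $m$ with $\Phi_m<\infty$, and put $n=\bar m$. For an era that starts after round $a$, define

$$E_j(t)=\sum_{s=a+1}^t\big(f_s(P_j)-f_s(\boldsymbol u_s)-\varphi_{m,s}\big),$$

where $f_s(P_j)$ is the loss of $P_j$ in round $s$. Let $M\ge0$ be the maximum of $E_n(t)$ over the era, including $t=a$. Let $J$ be the output's level in the last round of the era. Finally, let $V$ be the sum of $g_J$ over all eras with $J>n$.

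The next lemma says that the levels above $n$ pay for themselves, with a surplus.

**Lemma 2.** *Under Assumption 1,*

$$\mathbb E\,\text{Regret}^T\le\Phi_m+\mathbb E\sum_{\text{eras}}M-\frac14\,\mathbb E V+32r_0.$$

*Proof.* Consider an episode $e$ of level $j>n$, with draw $\xi_e$, and write $g_e=g_j$. The episode may be cut short by the end of an era. Define its *completion* by running levels $0,\dots,j$ to the end of the current block of level $j$, ignoring the higher levels.

No lower level starts a block during the completion. Therefore the wins and credits of level $j$ in the completion are determined by the draws made before $\xi_e$. Let $\bar q_e$ be the final credit. Call $e$ *selected* if $\xi_e\le\bar q_e$.

The interval $(0,\bar q_e]$ is partitioned by the initial credit and the increments of steps (b) and (c). Call $e$ *successful* if $\xi_e$ lies in an increment of step (b) and the challenger launched in that step wins during the completion. Call $e$ *failed* if it is selected but not successful.

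*Regret of one era.* If $J\le n$, the output is $P_n$, so $E_L\le M$ at the end of the era.

Suppose $J>n$, so that the output is $P_J$. An open level $j>n$ launches its own copy at most twice, and $\varphi_{j,t}\le\varphi_{m,t}$. Thus $\max_tE_j(t)\le\max_tE_{j-1}(t)+2r_j$. By induction, $\max_tE_j(t)\le M+4r_j$ for all $j\ge n$.

The era ends with a block of level $J$, so the last episode of level $J$ equals its completion. Suppose that it is successful. Then the own copy of level $J$ is launched together with a challenger, from the same predictor, and agrees with it until it wins, say in round $t'$. Hence $E_J(t')\le E_{J-1}(t')-g_J$. The relaunched copy adds at most $r_J$. So in all cases, at the end of the era,

$$E_J\le M+4r_J-g_J+g_J\,\mathbb 1[\text{the last episode of level }J\text{ failed}].$$

Let $F$ be the sum of $g_e$ over the failed episodes of levels above $n$. Since $4r_J=g_J/8$, summing over eras gives

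$$\text{Regret}^T\le\Phi_m+\sum_{\text{eras}}M-\frac78V+F. \tag{2}$$

*Weight of the selected episodes.* Let $W$ be the sum of $g_e$ over the selected episodes of levels above $n$. A selected episode either opens, or is cut short by the end of an era whose final level is higher. In both cases it is the last episode of its level in its era, and its level is at most $J$. Since $\sum_{j\le J}g_j\le2g_J$, we have $W\le2V$. Conditioning on the earlier draws gives

$$\mathbb E\sum_eg_e\bar q_e=\mathbb EW\le2\,\mathbb EV, \tag{3}$$

where the sum is over all episodes of levels above $n$.

*Weight of the failed episodes.* Episode $e$ fails only if $\xi_e$ lies in one of three sets.

- The last increment of step (b). Its length is at most $\bar q_e/9$.
- The initial credit. It is at most $4^{-j}$ in the first episode of level $j$. In a later episode it is at most $\bar q_{e'}/16$, where $e'$ is the preceding episode of that level.
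- The increments of step (c). They occur only in the monotone configuration, and lie in $(0,\bar q_{e''}/16]$, where $e''$ is the only episode of level $j-1$. Here $j-1>n$, because $j-1$ and $j$ share a group. Also $g_e=2g_{e''}$.

Each episode plays the role of $e'$ at most once, and that of $e''$ at most once. By (3),

$$\mathbb EF\le\Big(\frac19+\frac1{16}+\frac18\Big)\mathbb EW+\sum_{j\ge1}4^{-j}g_j\le\frac58\,\mathbb EV+32r_0.$$

Substituting this in (2) proves the lemma. □

It remains to bound the regret incurred while waiting for a suitable level to open.

**Theorem 1.** *Under Assumption 1, in either configuration and for every level $m$, RD satisfies*

$$\mathbb E\,\text{Regret}^T\le C\,(m\,r_m+r_{\bar m})+\Phi_m+\sum_{j<m:\ \bar\jmath=\bar m}c_j\Phi_j.$$

*Proof.* We may assume $\Phi_m<\infty$. Consider a challenger of level $j\ge\max\{m,1\}$, launched after round $a'$. Up to and including the round in which it wins, its lead over $P_{j-1}$ is at most $g_j+r_0$. By Assumption 1, every round $t$ of its life satisfies

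$$E_{j-1}(t)\le E_{j-1}(a')+g_j+r_0+r_j\le E_{j-1}(a')+34r_j. \tag{4}$$

*Case 1: the renewing configuration.* Here $n=m$, every $c_j$ is $1$, and no level is frozen. Let $N$ be the number of episodes of level $m$, or the number of eras if $m=0$. We claim that

$$\sum_{\text{eras}}M\le408\,m\,r_m+852\,N r_m. \tag{5}$$

For $m=0$, this holds because $M\le r_0$ in each era.

Let $m\ge1$. The credit $q_m$ starts at $4^{-m}$, never exceeds $1$, and falls only by a factor $16$ at each new episode. Since $(9/8)^{12}>4$, at most $12m+24N$ wins multiply it by the full factor $9/8$. Any other win in step (b) sets it to $1$, which forces the level to be open. So the rounds in which level $m$ is closed are covered by at most $12m+25N$ challengers. Each contributes $34r_m$ by (4), and each opening contributes at most $2r_m$. This proves (5).

Put $m'=\min\{m+7,L\}$. Each of the $N$ intervals ends with a block of level $m'$, or with an era that has $J>m+7$. Hence

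$$N\le B_{m'}+\frac V{4096\,r_m}\le2(m+8)+\frac V{4096\,r_m}.$$

Thus (5) is at most $C(m+1)r_m+V/4$, and Lemma 2 gives the result.

*Case 2: the monotone configuration.* There is one era. If $m=0$, then $M\le r_0$, and Lemma 2 suffices.

Let $m\ge1$. Let $\tau$ be the number of rounds completed before some level in the group of $m$ opens, with $\tau=T$ if none does. In rounds $1,\dots,\tau$, no level $j$ of this group is frozen, and $P_{j-1}=P_n$. For $m\le j\le n$, let $t_j$ be the number of rounds completed when $q_j$ first equals $c_j$, or $\tau$ if that is smaller. Since $c_n=1$, we have $t_n=\tau$.

Level $m$ reaches its cap after at most $12m$ wins. By (4),

$$\max_{t\le t_m}E_n(t)\le408\,m\,r_m.$$

Now let $m<j\le n$, and suppose $t_j>t_{j-1}$. At time $t_{j-1}$, step (c) ensures $q_j\ge c_{j-1}/16=c_j/64$. So the rounds in $(t_{j-1},t_j]$ are covered by at most $36$ challengers of level $j$, the first launched no later than time $t_{j-1}$. By (4),

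$$\max_{t\le t_j}E_n(t)\le\max_{t\le t_{j-1}}E_n(t)+1224\,r_j.$$

This inequality is trivial if $t_j\le t_{j-1}$. Summing over $j$ gives

$$\max_{t\le\tau}E_n(t)\le408\,m\,r_m+2448\,r_n.$$

After round $\tau$, the predictor $P_n$ stays at one level $j$ of the group. This adds at most $2r_n$ to $E_n$, and a further $\Phi_j$ if $j<m$. Level $j$ opens with probability at most $c_j$. Taking expectations and applying Lemma 2 completes the proof. □

### C. Shifting regret bounds

**Theorem 2.** *Consider the update (1), and let $Q=D\bar G\sqrt T$ and $\sigma=\sqrt{1+\mathcal S_T/D}$. There are randomized step-size rules, using $O(\log T)$ background copies, with the following guarantees for every oblivious stream and every comparator sequence.*

1) *With $O(\log^2T)$ changes, $\mathbb E\,\text{Regret}^T\le CQ\sigma$.*
2) *With non-decreasing step-sizes and at most $\frac12\log_2T$ changes,*
$$\mathbb E\,\text{Regret}^T\le CQ\sigma\sqrt{\ln(2+\mathcal S_T/D)}.$$
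3) *For any $K\ge0$, with non-decreasing step-sizes and at most $K$ changes,*
$$\mathbb E\,\text{Regret}^T\le CQ\sigma\max\big\{T^{1/(4K+6)},\sqrt{\ln T}\big\}.$$

*The bounds on the number of changes hold on every run.*

*Proof.* Let $A_j$ be (1) with constant step-size $s_jD/(\bar G\sqrt T)$, where $1\le s_j\le\sqrt T$. A copy starts at the predictor from which it is launched. Relaunching then has no effect, and the output of RD is a single run of (1) whose step-size is that of its current level.

Losses of two copies differ by at most $2DG$ per round, and we shall have $r_0\ge3Q$. By Lemma 1, Assumption 1 holds with $\Phi_j=2Q\mathcal S_T/(Ds_j)\le2Q\sigma^2/s_j$, provided that

$$r_j\ge Q\Big(\frac2{s_j}+\frac{s_j\ell_j}{2T}\Big), \tag{6}$$

where $\ell_j$ is the longest block length of level $j$. Note that $1\le\sigma\le\sqrt{2T}$.

*Part 1.* Use the renewing configuration with $s_j=2^jB_j$. Let $L$ be the largest index with $s_L\le\sqrt T$. Since $\ell_j\le2T/B_j$, the choice $r_0=3Q$ satisfies (6).

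As $m+1\le B_m$, Theorem 1 gives the bound $CQ(s_m+\sigma^2/s_m)$. Since $s_{j+1}\le4s_j$, the largest $m\le L$ with $s_m\le\sigma$ has $s_m\ge\sigma/6$. This proves the regret bound. There are at most $B_L\le2(L+1)$ eras, and each uses at most $L+1$ step-sizes, in increasing order.

*A common bound for Parts 2 and 3.* Use the monotone configuration with $s_j=2^js_0$ and $r_0=3s_0Q$, which satisfies (6). For $j<m$ in the group of $m$, we have $c_j\Phi_j\le2^{j-m}\Phi_m$. Theorem 1 therefore gives

$$\mathbb E\,\text{Regret}^T\le CQ\big(m\,s_m+s_{\bar m}+\sigma^2/s_m\big). \tag{7}$$

*Part 2.* Take $s_0=1$, $L=\lfloor\log_2\sqrt T\rfloor$, and groups of one level. Put $x=\sigma/\sqrt{\ln(1+\sigma^2)}$, which lies in $[1,2\sqrt T]$. Let $m=\min\{L,\lfloor\log_2x\rfloor\}$. Then $x/4\le s_m\le x$ and $m+1\le C\ln(1+\sigma^2)$. Now apply (7).

*Part 3.* Let $\kappa=\max\{T^{1/(4K+6)},\sqrt{\ln T}\}$ and $h=\lceil2\log_2\kappa\rceil$. Take

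$$s_0=\kappa,\qquad L=\min\big\{Kh,\lfloor\log_2(\sqrt T/\kappa)\rfloor\big\}.$$

Divide $1,\dots,L$ into groups of $h$ levels, the last possibly shorter. There are at most $K$ such groups, hence at most $K$ changes. Put $m=\max\{0,\lfloor\log_2(\sigma/\kappa^2)\rfloor\}$.

If $m=0$, then $\sigma<2\kappa^2$, and the bracket in (7) is $\kappa+\sigma^2/\kappa\le3\kappa\sigma$.

If $1\le m\le L$, then $\sigma/(2\kappa)\le s_m\le\sigma/\kappa$. Also $m\le\ln T\le\kappa^2$ and $s_{\bar m}\le\kappa^2s_m$. The bracket is at most $4\kappa\sigma$.

If $m>L$, then $\sigma\ge\kappa^22^{L+1}$. For either value of $L$, this implies $\kappa\sigma\ge\sqrt T$, because $\kappa^{2K+3}\ge\sqrt T$. The trivial regret bound $2DGT$ is then at most $2Q\kappa\sigma$. □

Theorem 1 uses no convexity, so it also applies to model selection.

**Corollary 1.** *Let the losses be arbitrary functions with values in $[0,1]$, and let $\mathcal U_0\subseteq\dots\subseteq\mathcal U_k$ be classes of comparator sequences. Suppose that a deterministic learner $i$, started afresh at any round, has regret at most $\beta_i$ against $\mathcal U_i$ on every interval beginning there. Suppose that the bounds $1\le\beta_0\le\dots\le\beta_k\le T$ are known. Then on oblivious streams, RD has expected regret at most $C\beta_i\ln(2\beta_i/\beta_0)$ against every member of every $\mathcal U_i$. It deploys one learner at a time, restarts $O(\log T)$ times, and never returns to a smaller class.*

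*Proof.* Use the monotone configuration with groups of one level, $r_0=\beta_0$ and $L=\lceil\log_2T\rceil$. Let $A_j$ be the learner of largest index whose bound is at most $r_j$. For a comparator in $\mathcal U_i$, take $\varphi_{j,t}=0$ if $r_j\ge\beta_i$, and $\varphi_{j,t}=\infty$ otherwise. Apply Theorem 1 with $m=\lceil\log_2(\beta_i/\beta_0)\rceil$. Each level is launched in the output at most twice. □

**Remarks** For SALC, Part 1 of Theorem 2 matches the bound of [1] at the best constant step-size, without knowledge of $\mathcal S_T$. The deployed model is always a truncated SALC iterate.

Corollary 1 has no additive $\sqrt T$ term. For the regularized hinge loss, take GD with step-size $1/(\lambda t)$ as learner $0$, and constant step-size learners for the classes $\mathcal S_T\le4^i$. For fixed $R$ and $\lambda$, this gives expected static regret $O(\log T)$ together with expected shifting regret $O(\sqrt{T(1+\mathcal S_T)}\log T)$. The choice between decreasing and constant step-sizes discussed in [1] can thus be made online.

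## V. Lower bounds

We use the hinge loss on $\mathcal W=[-1,1]$, with $z_t=y_tx_t\in\{-1,0,1\}$. Then $f_t(w)=1-z_tw$ and $D=G=1$. Projected GD is $w_{t+1}=\Pi_{\mathcal W}(w_t+\eta_tz_t)$. We call $z_tw_t$ the *gain* in round $t$.

A rule has *price* $\kappa\ge1$ if $\mathbb E\,\text{Regret}^T\le\kappa\sqrt{T(1+\mathcal S_T)}$ for all such streams and all comparators in $\mathcal W$. An *intervention* takes place between two rounds. It may change the step-size and overwrite the weight with any point of $\mathcal W$. Interventions thus include changes of step-size, restarts by a drift detector, and switches between GD runs.

An *$n$-wave* repeats a period of $n$ values $+1$ followed by $n$ values $-1$. An *alternation* is a $1$-wave, and its periods are called *pairs*. Small step-sizes cannot profit from a wave, while large ones lose on an alternation.

**Lemma 3.**

1) *Consider consecutive rounds of an $n$-wave in which the step-sizes are non-decreasing and at most $1/n$, and the weight is not overwritten. The total gain is at most $6n$.*
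2) *A pair of an alternation, in rounds $t$ and $t+1$, gains at most $2$. It gains at most $0$ if $w_{t+1}$ is not overwritten. If moreover it is not the first pair and $w_t$ is not overwritten, it gains at most $-\min\{\eta_{t-1},\eta_t,1\}$.*

*Proof.* For Part 1, discard the incomplete periods at both ends, which gain less than $4n$. On the remaining rounds, the partial sums $Z_t$ of the $z_t$ lie in $[0,n]$ and vanish at both ends. Write $w_{t+1}-w_t=z_t(\eta_t-\gamma_t)$, where $\gamma_t\ge0$ is the amount removed by projection. Summation by parts gives

$$\sum_tz_tw_t=-\sum_t\eta_tZ_tz_t+\sum_tZ_tz_t\gamma_t.$$

Since $Z_tz_t\ge(Z_t^2-Z_{t-1}^2)/2$, the first term is at most $\frac12\sum_t(\eta_{t+1}-\eta_t)Z_t^2\le n/2$.

Let $a_k$ and $b_k$ be the sums of the step-sizes over the two halves of period $k$, and put $b_0=0$. Then $b_{k-1}\le a_k\le b_k\le1$. Period $k$ starts at a weight of at most $1-b_{k-1}$. So the projections in its first half remove at most $a_k-b_{k-1}\le b_k-b_{k-1}$. These amounts sum to at most $1$, and the second term is at most $n$.

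For Part 2, the gain is $w_t-w_{t+1}$. Without overwriting, it equals $-\min\{\eta_t,1-w_t\}$. After a value $-1$, we have $1-w_t\ge\min\{\eta_{t-1},2\}$. □

**Theorem 3.** *The following hold for projected GD with the hinge loss on $[-1,1]$.*

1) *A randomized rule that makes at most $K$ interventions on every run has price*
$$\kappa\ge\frac{T^{1/(4K+6)}}{600(K+1)^2}.$$
2) *Consider a randomized rule with non-decreasing step-sizes, any number of changes, and no overwriting. Suppose its expected static regret is at most $\Gamma$ on all streams, where $\Gamma\ge\sqrt T$. For every $S$ with $10^4\le S\le T/\ln T$, some stream and comparator with $\mathcal S_T\le S$ have*
$$\mathbb E\,\text{Regret}^T\ge\tfrac1{10}\sqrt{TS\ln S}-7\,\Gamma S^{1/4}.$$
3) *A deterministic rule that makes at most $K$ interventions has price*
$$\kappa\ge\tfrac1{22}\min\big\{T^{1/6},\,(T/(K+1))^{1/4}\big\}.$$

*Proof.* See Appendix B. □

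**Remarks** Part 1 matches Part 3 of Theorem 2 for every fixed $K$. Together they show that a polylogarithmic price takes $\Theta(\log T/\log\log T)$ changes.

Part 2, with $\Gamma=\kappa\sqrt T$ and $S=\sqrt T$, shows that non-decreasing rules have price $\Omega(\sqrt{\log T})$. Among non-decreasing rules with static regret $O(\sqrt T)$, it shows that Part 2 of Theorem 2 is optimal at every sufficiently large shift up to $T/\ln T$.

By Part 3, a deterministic rule with $O(T^{1/3})$ interventions has price $\Omega(T^{1/6})$, an order already achieved by one fixed step-size. Constant price requires $\Omega(T)$ interventions.

## VI. Related Work

**Shifting regret** Zinkevich [2] bounded the shifting regret of GD. Zhang, Lu and Zhou [3] proved that $\sqrt{T(1+\mathcal S_T)}$ is the minimax rate for convex losses, and attained it with an ensemble. Strongly adaptive methods [5] and RESET [4] are also ensembles. RESET combines its learners pairwise along a chain, as RD does. Unlike ours, these guarantees hold against adaptive streams. For strongly convex losses, other algorithms attain $\tilde O(1+T^{1/3}\mathcal S_T^{2/3})$ [16], [17], so we do not claim optimality for the regularized loss at fixed $\lambda$.

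**Limited switching and model selection** Lazy experts algorithms and their limits are studied in [6], [7]. Mhaisen and Iosifidis [18] treat shifting regret when changes of the *predictor* are charged. We count changes of the *learner*, whose predictor may move in every round. Foster et al. [15] select among online learners by aggregation, with an overhead of order at least $\sqrt T$. Corollary 1 avoids this overhead, and the lower bound of [7], by using nestedness. Banerjee, Bhatt and Yu [19] switch once from follow-the-leader to a minimax algorithm. Their trigger is the regret against a single class, which is observable.

**Commitment and drift detection** Committing with a probability that grows exponentially in past successes is due to Awerbuch, Azar, Fiat and Leighton [9], and the credits of RD follow that idea. Competing with one strategy at almost no cost relative to another goes back to [10], [11]. In bandits, Qian and Wei [12] and Zhang [13] use negative regret to pay for exploration against oblivious adversaries. Restarting on an alarm [8], and comparing a stable learner with a reactive one [14], are standard in the concept drift literature. What RD adds is the accounting of Lemma 2, in which each commitment repays its own worst-case cost and the gains it cancels at lower levels.

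## VII. Conclusion

On oblivious streams, one run of gradient descent attains the minimax shifting regret in expectation with $O(\log^2T)$ changes of step-size, whereas deterministic rules need $\Omega(T)$. We have also determined the price of non-decreasing step-sizes and of any fixed number of changes.

The rules rely on background copies, their constants are not optimized, and we give no high-probability bound. The number of changes needed for constant price is left open between $\Omega(\log T/\log\log T)$ and $O(\log^2T)$.

## Appendix A: Proof of Lemma 1

All distances in $\mathcal W$ are at most $2D$. Moving one of two points by $\epsilon$ within $\mathcal W$ therefore changes their squared distance by at most $4D\epsilon$. By (1), non-expansiveness of the projection, and convexity,

$$\|\boldsymbol w_{t+1}-\boldsymbol u_{t+1}\|^2\le\|\boldsymbol w_t-\boldsymbol u_t\|^2-2\eta\big(f_t(\boldsymbol w_t)-f_t(\boldsymbol u_t)\big)+\eta^2G^2+4D\rho\eta^2+4D\|\boldsymbol u_t-\boldsymbol u_{t+1}\|.$$

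Sum over $t\in I$ and divide by $2\eta$. □

## Appendix B: Proof of Theorem 3

Streams shorter than $T$ are padded with zeros. Comparing with $u_t\equiv0$ shows that a rule of price $\kappa$ has expected total gain at least $-\kappa\sqrt T$ on every stream.

*Part 1.* Put $N=K+1$, $\Lambda=10^5N^4\kappa^2$ and $Y_i=2\kappa\sqrt T\Lambda^i$. We show that $Y_N>T/2$. This says $\kappa^{2N+1}>\sqrt T/(4(10^5N^4)^N)$, which implies the claim.

Suppose that $Y_N\le T/2$. In particular, $\sqrt T\ge4\Lambda$. For $i=1,\dots,N$, set

$$n_i=\Big\lfloor\frac T{20N^2Y_{i-1}}\Big\rfloor\ge1,\qquad b_i=\lfloor Y_i/2\rfloor.$$

Then $T/n_i\le40N^2Y_{i-1}$ and $b_i\ge Y_i/3\ge12Nn_i$. By induction,

$$Y_{i-1}\ge\kappa\sqrt T+2K+b_1+\dots+b_{i-1}.$$

The stream has $N$ stages. Stage $i$ is an alternation of $\lfloor T/(4N)\rfloor$ pairs, followed by $b_i$ rounds of an $n_i$-wave. The total length is at most $T$.

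Let $\mathcal E_i$ be the event that every step-size in alternation $i$ exceeds $1/n_i$. Cut the stream after that alternation. On $\mathcal E_i$, Lemma 3 shows that all but $N$ of its pairs gain at most $-1/n_i$, and there are at least $T/(5N)$ such pairs. So the total gain is at most

$$2K+b_1+\dots+b_{i-1}-\frac T{5Nn_i}\mathbb 1[\mathcal E_i].$$

Its expectation is at least $-\kappa\sqrt T$. Hence $\Pr[\mathcal E_i]\le5Nn_iY_{i-1}/T\le1/(4N)$.

Let $\mathcal F_i$ be the event that every step-size in wave $i$ is at most $1/n_i$. Cut the stream after that wave. Take $u_t=0$ before the wave, $u_t=z_t$ on it, and $u_t$ constant afterwards. Then $1+\mathcal S_T\le4b_i/n_i$.

The learner gains at most $Y_{i-1}$ before the wave and at most $b_i$ on it. On $\mathcal F_i$, it gains at most $6Nn_i\le b_i/2$ on the wave, by Lemma 3. The regret is thus at least $\frac{b_i}2\mathbb 1[\mathcal F_i]-Y_{i-1}$, so

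$$\Pr[\mathcal F_i]\le\frac{2Y_{i-1}}{b_i}+4\kappa\sqrt{\frac T{n_ib_i}}\le\frac6\Lambda+4\kappa\sqrt{\frac{120N^2}\Lambda}\le\frac1{4N}.$$

Cutting the stream does not affect earlier decisions, so these bounds also hold on the full stream. With probability at least $1/2$, none of the events occurs. The step-size then changes within each of the $K+1$ stages, a contradiction.

*Part 2.* Put $b=\lfloor\sqrt{TS\ln S}/9\rfloor$ and $n=\lceil2b/S\rceil$. The range of $S$ gives

$$S\le b\le T/2,\qquad n\le3b/S\le\sqrt T,\qquad 5nb/T\le\tfrac14\ln S.$$

Feed $b$ rounds of an $n$-wave. Let $H_t$ be the expected gain in the first $t$ rounds, and let $p_t=\Pr[\eta_t>1/n]$. The rounds with step-size at most $1/n$ form a prefix. By Lemma 3,

$$H_t\le6n+\sum_{s\le t}p_s.$$

For $0\le t<b$, consider the stream that switches to an alternation after round $t$. The law of $\eta_{t+1}$ is unchanged. No pair has positive gain. If $\eta_{t+1}>1/n$, then at least $T/5$ pairs gain at most $-1/n$ each. The static guarantee gives

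$$p_{t+1}\le\frac{5n}T(\Gamma+H_t).$$

Therefore $X_t=\Gamma+6n+\sum_{s\le t}p_s$ satisfies $X_0\le7\Gamma$ and $X_{t+1}\le(1+5n/T)X_t$. It follows that

$$H_b\le X_b\le7\,\Gamma e^{5nb/T}\le7\,\Gamma S^{1/4}.$$

Take $u_t=z_t$ on the wave and constant afterwards. This comparator gains $b\ge\frac1{10}\sqrt{TS\ln S}$, and its shift is at most $2b/n\le S$.

*Part 3.* Put $N=K+1$, $\mu=\min\{\sqrt T/\kappa,\sqrt{T/N}\}$ and $n=\lfloor\mu/20\rfloor$. It suffices to prove $480\kappa^2\ge\mu$. This is clear if $n=0$. So assume $n\ge1$, which implies $n\ge\mu/40$ and $N\le T/400$.

Build the stream in pieces by simulating the rule. If the next step-size is at most $1/n$, append one period of an $n$-wave. Otherwise append one pair. Stop when fewer than $2n$ rounds remain.

Call a piece *disturbed* if an intervention immediately precedes one of its rounds. There are at most $K$ disturbed pieces, and each gains at most $2n$. The other pieces form at most $N$ runs. Each run has a constant step-size, and hence consists of pieces of one kind.

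Let $p$ be the number of undisturbed pairs. By Lemma 3, the total gain is at most $8Nn-p/n$. Since it is at least $-\kappa\sqrt T$,

$$p\le n\kappa\sqrt T+8Nn^2\le\frac T{20}+\frac T{50}.$$

So at most $2p+2K+2n\le T/4$ rounds lie outside the wave periods.

Take $u_t=z_t$ on the wave periods and $u_t=0$ elsewhere. This comparator gains at least $3T/4$ and has $1+\mathcal S_T\le3T/n$. The learner gains at most $8Nn\le T/50$. Hence $T/2\le\kappa\sqrt{3T^2/n}$, which gives $\kappa^2\ge n/12\ge\mu/480$. □
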